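# A short proof of the corrected convergence theorem for a simultaneous Bregman projection method in $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Li and Tan stated a weak convergence theorem for a simultaneous Bregman projection method for mixed split equality problems. We give a short proof based on a single descent inequality. For a solvable problem, and under their step size rule, the residuals and the successive differences tend to zero for all relaxation parameters $\alpha_n\in[0,1]$. The iterates converge weakly to a solution if, in addition, $\limsup\alpha_n<1$ and the duality mappings are weakly sequentially continuous. These two conditions are used in the original proof but are missing from the original statement. We show by counterexamples that the theorem is false if either is omitted. Our argument needs no uniform continuity of duality mappings, so smoothness of the spaces replaces uniform smoothness.

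**Keywords:** Split equality problem, fixed point, Bregman projection, left Bregman strongly nonexpansive mapping, weak convergence, duality mapping.

**2020 MSC:** 47H09, 47J25, 47J26.

## 1. Introduction

The split equality problem of Moudafi [8] asks for
$$x\in C,\ y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
Here $C$ and $Q$ are closed convex sets in Hilbert spaces, and $A$ and $B$ are bounded linear operators into a third Hilbert space. Moudafi and Al-Shemas [9] took for $C$ and $Q$ the fixed point sets $F(T)$ and $F(U)$ of firmly quasi-nonexpansive mappings, and studied the weak convergence of
$$\begin{cases}x_{n+1}=T\big(x_n-\gamma_nA^*(Ax_n-By_n)\big),\\ y_{n+1}=U\big(y_n+\gamma_nB^*(Ax_n-By_n)\big).\end{cases} \tag{1.2}$$

Che, Li and Tan [4] carried this method to $p$-uniformly convex, uniformly smooth Banach spaces $E_1,E_2,E_3$. Let $C\subset E_1$ and $Q\subset E_2$ be nonempty, closed and convex. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded and linear, and let $T:C\to C$ and $U:Q\to Q$. Their mixed split equality problem asks for
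$$x\in F(T),\ y\in F(U)\quad\text{with}\quad Ax=By. \tag{1.3}$$
We write $\Omega$ for its solution set. If $J_i$ is the duality mapping of $E_i$ and $\Pi$ is the Bregman projection, their scheme reads
$$\begin{cases}u_n=\Pi_CJ_1^{-1}\big(J_1x_n-\gamma_nA^*J_3(Ax_n-By_n)\big),\\ x_{n+1}=J_1^{-1}\big(\alpha_nJ_1u_n+(1-\alpha_n)J_1Tu_n\big),\\ v_n=\Pi_QJ_2^{-1}\big(J_2y_n+\gamma_nB^*J_3(Ax_n-By_n)\big),\\ y_{n+1}=J_2^{-1}\big(\alpha_nJ_2v_n+(1-\alpha_n)J_2Uv_n\big).\end{cases} \tag{1.4}$$

Suppose that $\Omega\ne\emptyset$, that the step sizes $\gamma_n$ are suitably bounded, and that $T$ and $U$ are left Bregman strongly nonexpansive mappings whose asymptotic fixed points are fixed. Theorem 3.1 of [4] then asserts, for any $\alpha_n\in(0,1)$, that the residuals and the successive differences tend to zero, and that $(x_n,y_n)$ converges weakly to a point of $\Omega$.

The last assertion is false as printed. Its proof in [4] uses two further conditions:

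* **(H1)** $\limsup_{n\to\infty}\alpha_n<1$.
* **(H2)** $J_1$ and $J_2$ are weak-to-weak sequentially continuous.

The first is used to cancel the factor $1-\alpha_n$ after (3.15) of [4], and the second is assumed just before (3.17) there. We show that neither can be deleted. We prove weak convergence under (H1) and (H2), and every other assertion of the theorem without them.

The proof in [4] first estimates the points to which $\Pi_C$ and $\Pi_Q$ are applied. It then runs three separate limiting arguments, for the residual, for the projections and for $T$ and $U$, and moves between the spaces and their duals by uniform continuity of the duality mappings. We avoid the unprojected points altogether. Young's inequality puts the estimate that defines the step size constant into a form, Lemma 2.1, which applies directly to $u_n$ and $v_n$. One inequality, (3.4) below, then controls all three quantities.

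We know of no other proof of the theorem of [4], but the devices we combine have precedents. Viewing (1.1) in a product space is standard in the Hilbert setting; see Byrne and Moudafi [2]. Estimating a gradient step and a projection together is the usual approach to forward–backward methods. The closest work is that of Bùi and Combettes [1, Proposition 2.5], whose iteration does not involve $T$ and $U$; our estimate (3.2) verifies an instance of their hypothesis (1.1). The argument for uniqueness of the weak cluster point is Opial's [11], in the Bregman form used by Reich [12]; see also [10, Example 2.9]. No convergence result from these papers is used.

Section 2 fixes the notation and proves the one lemma we need. Section 3 contains the theorem and its proof, and Section 4 specializes it to split feasibility. The two counterexamples are in Section 5.

## 2. Preliminaries

All spaces are real, $2\le p<\infty$, and $1/p+1/q=1$. A Banach space $E$ is *smooth* if its norm is Gâteaux differentiable away from $0$. Its *duality mapping* $J:E\to E^*$ is then the derivative of $\frac1p\|\cdot\|^p$, and
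$$\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q.$$
The space is *$p$-uniformly convex* if there is $c>0$ such that $1-\frac12\|x+y\|\ge c\|x-y\|^p$ for all unit vectors $x,y$.

In this section $E$ has both properties. It is then reflexive, and $J$ is a bijection whose inverse is the duality mapping of $E^*$ with exponent $q$ [5]. Moreover, $E^*$ is $q$-uniformly smooth [6], so by Xu [14] there is $C_q>0$ such that
$$\|Jx+\eta\|^q\le\|Jx\|^q+q\langle\eta,x\rangle+C_q\|\eta\|^q\qquad(x\in E,\ \eta\in E^*). \tag{2.1}$$
This inequality is the definition of the constant $C_q$ in the step size rule.

The *Bregman distance*, with its arguments ordered as in [4], is
$$\Delta(x,y)=\tfrac1q\|Jx\|^q-\langle Jx,y\rangle+\tfrac1p\|y\|^p. \tag{2.2}$$
It vanishes for $x=y$, and it is nonnegative by Young's inequality. Expanding (2.2) gives
$$\Delta(x,z)-\Delta(w,z)=\Delta(x,w)+\langle Jx-Jw,w-z\rangle. \tag{2.3}$$
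Since (2.2) is a convex function of $Jx$, for $\alpha\in[0,1]$ we have
$$\Delta\big(J^{-1}(\alpha Jx+(1-\alpha)Jx'),z\big)\le\alpha\Delta(x,z)+(1-\alpha)\Delta(x',z). \tag{2.4}$$

For a nonempty closed convex set $K\subset E$, the *Bregman projection* $\Pi_Kx$ is the unique minimizer of $\Delta(x,\cdot)$ on $K$. Thus $w=\Pi_KJ^{-1}\xi$ minimizes $\frac1p\|\cdot\|^p-\langle\xi,\cdot\rangle$ on $K$. Differentiating along the segment from $w$ to $z$ gives
$$\langle\xi-Jw,w-z\rangle\ge0\qquad(z\in K). \tag{2.5}$$

The following lemma is the conjugate form of (2.1), together with a familiar consequence.

**Lemma 2.1.** *Let $\tau=C_q^{1-p}/p$. For all $x,y\in E$ and $\eta\in E^*$,*
$$\langle\eta,y-x\rangle\le\Delta(x,y)+\tfrac{C_q}{q}\|\eta\|^q, \tag{2.6}$$
$$\tau\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle. \tag{2.7}$$

*Proof.* By Young's inequality and (2.1),
$$\langle Jx+\eta,y\rangle\le\tfrac1q\|Jx+\eta\|^q+\tfrac1p\|y\|^p\le\tfrac1q\|Jx\|^q+\langle\eta,x\rangle+\tfrac{C_q}{q}\|\eta\|^q+\tfrac1p\|y\|^p.$$
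This is (2.6). The choice $\eta=C_q^{1-p}J(y-x)$ gives the first inequality in (2.7). The second follows from (2.3) with $z=x$ and $w=y$. $\square$

A point of $C$ is an *asymptotic fixed point* of $T:C\to C$ if it is the weak limit of a sequence $s_n\in C$ with $\|s_n-Ts_n\|\to0$. These points form a set $\widehat F(T)\supset F(T)$.

**Definition 2.2** ([7, 12]). A mapping $T:C\to C$ with $\widehat F(T)\neq\emptyset$ is *left Bregman strongly nonexpansive* if the following hold for every $z\in\widehat F(T)$:

1. $\Delta(Ts,z)\le\Delta(s,z)$ for all $s\in C$.
2. If $(s_n)\subset C$ is bounded and $\Delta(s_n,z)-\Delta(Ts_n,z)\to0$, then $\Delta(s_n,Ts_n)\to0$.

## 3. Convergence of the simultaneous Bregman projection scheme for problem (1.3)

**Theorem 3.1.** *Let $E_1,E_2,E_3$ be smooth Banach spaces, with $E_1$ and $E_2$ $p$-uniformly convex, and let $C_q$ satisfy (2.1) in both $E_1$ and $E_2$. Let $C,Q,A,B$ be as in (1.3). Let $T:C\to C$ and $U:Q\to Q$ be left Bregman strongly nonexpansive, with $F(T)=\widehat F(T)$ and $F(U)=\widehat F(U)$. Suppose that $\Omega\ne\emptyset$, that $\alpha_n\in[0,1]$, and that*
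$$0<a_1\le\gamma_n\le a_2<\Big(\frac{q}{C_q(\|A\|^q+\|B\|^q)}\Big)^{\frac1{q-1}}. \tag{3.1}$$
*Then, for any $(x_1,y_1)\in E_1\times E_2$, the sequence $(x_n,y_n)$ defined by (1.4) has the following properties.*

*(i) It is bounded, and $\|Ax_n-By_n\|$, $\|x_{n+1}-x_n\|$ and $\|y_{n+1}-y_n\|$ tend to $0$.*

*(ii) Under (H1), all its weak cluster points belong to $\Omega$.*

*(iii) Under (H1) and (H2), it converges weakly to a point of $\Omega$.*

*Proof.* Give $E=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$. Then $J$ and $\Pi_{C\times Q}$ act coordinatewise, while $\Delta$ and the $q$-th power of the dual norm are sums over the coordinates. Hence (2.1)–(2.7) hold in $E$ with the same constants. Put
$$z_n=(x_n,y_n),\qquad w_n=(u_n,v_n),\qquad S(u,v)=(Tu,Uv),$$
$$r_n=Ax_n-By_n,\qquad g_n=(A^*J_3r_n,\,-B^*J_3r_n).$$
The scheme becomes
$$w_n=\Pi_{C\times Q}J^{-1}(Jz_n-\gamma_ng_n),\qquad Jz_{n+1}=\alpha_nJw_n+(1-\alpha_n)JSw_n.$$

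By (3.1), there is $b>a_2$ with $\theta:=C_q(\|A\|^q+\|B\|^q)b^{q-1}/q<1$. Since $\|g_n\|^q\le(\|A\|^q+\|B\|^q)\|r_n\|^p$, inequality (2.6) with $\eta=-bg_n$ gives
$$\langle g_n,z_n-w_n\rangle\le b^{-1}\Delta(z_n,w_n)+\theta\|r_n\|^p. \tag{3.2}$$
Fix $z\in\Omega$. Then $\langle g_n,z_n-z\rangle=\langle J_3r_n,r_n\rangle=\|r_n\|^p$. Using (2.3) and (2.5), and then (3.2), we get
$$\begin{aligned}\Delta(z_n,z)-\Delta(w_n,z)&\ge\Delta(z_n,w_n)+\gamma_n\langle g_n,w_n-z\rangle\\&=\Delta(z_n,w_n)+\gamma_n\|r_n\|^p-\gamma_n\langle g_n,z_n-w_n\rangle\\&\ge c\,\Delta(z_n,w_n)+c\,\|r_n\|^p,\end{aligned} \tag{3.3}$$
where $c=\min\{1-a_2/b,\ a_1(1-\theta)\}>0$.

Let $d_n=\Delta(w_n,z)-\Delta(Sw_n,z)$. By Definition 2.2, this is a sum of two nonnegative terms, one for $T$ and one for $U$. By (2.4), $\Delta(z_{n+1},z)\le\Delta(w_n,z)-(1-\alpha_n)d_n$. Therefore
$$\Delta(z_n,z)-\Delta(z_{n+1},z)\ \ge\ c\,\Delta(z_n,w_n)+c\,\|r_n\|^p+(1-\alpha_n)d_n. \tag{3.4}$$
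So $\Delta(z_n,z)$ decreases to a limit for each $z\in\Omega$, and all three terms on the right tend to $0$. In particular, $r_n\to0$ and, by (2.7), $z_n-w_n\to0$. Since $\Delta(Sw_n,z)\le\Delta(w_n,z)\le\Delta(z_n,z)$, (2.7) also shows that $(z_n)$, $(w_n)$ and $(Sw_n)$ are bounded.

Next,
$$(1-\alpha_n)\|w_n-Sw_n\|\to0. \tag{3.5}$$
Otherwise both factors, being bounded, would stay away from $0$ along some subsequence. Along it $d_n\to0$, so Definition 2.2 for $T$ and $U$, with (2.7), would give $\|w_n-Sw_n\|\to0$. This is a contradiction.

(i) By (2.4), (2.7) and (3.5),
$$\Delta(z_{n+1},w_n)\le(1-\alpha_n)\Delta(Sw_n,w_n)\le(1-\alpha_n)\|Sw_n-w_n\|\,\|JSw_n-Jw_n\|\to0,$$
because the last factor is bounded. Hence $z_{n+1}-w_n\to0$, and so $z_{n+1}-z_n\to0$.

(ii) Under (H1), (3.5) gives $w_n-Sw_n\to0$. If $z_{n_j}\rightharpoonup(x,y)$, then also $w_{n_j}\rightharpoonup(x,y)$. As $C$ and $Q$ are weakly closed, $x\in\widehat F(T)=F(T)$ and $y\in\widehat F(U)=F(U)$. Finally, $Ax-By$ is the weak limit of $r_{n_j}$, so it is $0$.

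(iii) Let $z$ and $z'$ be weak cluster points of $(z_n)$. Both lie in $\Omega$, so $\Delta(z_n,z')-\Delta(z_n,z)$ converges. By (2.2), $\langle Jz_n,z-z'\rangle$ converges as well. Computing its limit along the two subsequences by (H2) gives $\langle Jz-Jz',z-z'\rangle=0$, and then $z=z'$ by (2.7). A bounded sequence in a reflexive space with only one weak cluster point converges weakly to it. $\square$

**Remark 3.2.** The bound (3.1) is the one with which the proof in [4] works. It also covers the smaller bound with numerator $1$ in place of $q$. Condition (H2) holds in Hilbert spaces with $p=2$, in $\ell^p$, and in smooth finite-dimensional spaces. By (ii), it is not needed when $\Omega$ is a single point.

## 4. Application

The split feasibility problem of Censor and Elfving [3], studied in Banach spaces by Schöpfer, Schuster and Louis [13], asks for $x\in C$ with $Ax\in Q$. It is the case $T=I$, $U=I$ of the problem of finding
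$$x\in F(T)\quad\text{with}\quad Ax\in F(U). \tag{4.1}$$
We obtain the following form of [4, Theorem 4.1].

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1 with $E_3=E_2$ and $B=I$, together with (H1) and (H2). Then the sequence (1.4) converges weakly to $(x,Ax)$, where $x$ solves (4.1). Moreover, $\|Ax_n-y_n\|$, $\|x_{n+1}-x_n\|$ and $\|y_{n+1}-y_n\|$ tend to $0$. If $T$ and $U$ are identity mappings, (H1) may be omitted.*

*Proof.* Here $\Omega$ consists of the pairs $(x,Ax)$ with $x$ solving (4.1), so Theorem 3.1 gives the first two claims. If $T$ and $U$ are identity mappings, the iterates do not depend on $\alpha_n$, and we may take $\alpha_n=0$. $\square$

## 5. Examples

Both examples satisfy all the printed hypotheses of [4, Theorem 3.1].

**Example 5.1** ((H1) cannot be omitted). Let $p=2$ and $E_1=E_2=E_3=C=Q=\mathbb R$. Then (H2) holds and we may take $C_q=1$. Let $A=B=I$, $T=U=0$ and $\gamma_n=1/4$. The zero mapping satisfies Definition 2.2 with $F=\widehat F=\{0\}$, and $\Omega=\{(0,0)\}$.

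Take $x_1=y_1=1$ and $\alpha_n=1-(n+1)^{-2}$. Then $x_n=y_n$ and $x_{n+1}=\alpha_nx_n$ for all $n$, so
$$x_n=y_n=\frac{n+1}{2n}\to\frac12.$$
The limit is not a solution.

**Example 5.2** ((H2) cannot be omitted). Let $p>2$, $E_1=C=L^p[0,1]$ and $E_2=E_3=Q=\mathbb R$. Take $A=0$, $B=U=I$, $y_1=0$ and any admissible step sizes. Then $y_n=0$ for all $n$. With $J=J_1$, the scheme reduces to
$$Jx_{n+1}=\alpha_nJx_n+(1-\alpha_n)JTx_n, \tag{5.1}$$
where $J^{-1}\xi=|\xi|^{q-1}\operatorname{sgn}\xi$. Let $K\subset L^p[0,1]$ be the line of constant functions. We construct a sequence that does not converge weakly, and then a mapping $T$ for which it satisfies (5.1). The use of two-valued functions follows Opial's example in $L^p$ [11].

*The sequence.* Let $h_1,h_2,\dots$ be independent random variables on $[0,1]$, each equal to $2$ with probability $1/3$ and to $-1$ otherwise. Put $f_k=(-1)^kh_k/\|h_k\|_q$. Since $q<2$,
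$$\int f_k=0,\qquad\int J^{-1}f_k=(-1)^km,\qquad m=\frac{2^{q-1}-2}{3\|h_1\|_q^{q-1}}\ne0.$$
The functions $f_k$ and $f_{k+1}$ are linearly independent, so normalizing the segment between them gives an arc in the unit sphere of $L^q$. Divide this arc into finitely many steps of norm at most $1/k$. List the division points of all the arcs in order, including the endpoints $f_k$, as $e_1,e_2,\dots$. Set
$$\xi_n=(1+1/n)e_n,\qquad s_n=J^{-1}\xi_n.$$
Then $\int\xi_n=0$, the norms $\|\xi_n\|$ decrease strictly to $1$, and $\|\xi_{n+1}-\xi_n\|\to0$. In particular, the $s_n$ are bounded, distinct and not in $K$.

Both $m$ and $-m$ are cluster values of $\int s_n$, so $(s_n)$ does not converge weakly. On the other hand, for each $k$, all but finitely many $s_n$ lie in the weakly closed subspace of functions measurable with respect to $\sigma(h_k,h_{k+1},\dots)$. By Kolmogorov's zero–one law, every weak cluster point of $(s_n)$ lies in $K$.

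*The mapping.* Since $\|\xi_{n+1}\|<\|\xi_n\|$, we can choose $\alpha_n\in(0,1/2)$ so small that
$$\zeta_n=\frac{\xi_{n+1}-\alpha_n\xi_n}{1-\alpha_n}\quad\text{satisfies}\quad\|\zeta_n\|<\|\xi_n\|.$$
Thus (H1) holds. Define $Ts_n=J^{-1}\zeta_n$, and $Tx=\Pi_Kx$ for $x$ outside $O=\{s_1,s_2,\dots\}$. Then $F(T)=K$ and $\Omega=K\times\{0\}$. The iteration (5.1) started at $x_1=s_1$ gives $x_n=s_n$ for all $n$.

*The hypotheses on $T$.* Let $z\in K$. By (2.3) and (2.5),
$$\Delta(x,z)-\Delta(Tx,z)\ge\Delta(x,Tx)\qquad(x\notin O). \tag{5.2}$$
Since $\xi_n$ and $\zeta_n$ have mean zero,
$$\Delta(s_n,z)-\Delta(Ts_n,z)=\tfrac1q\big(\|\xi_n\|^q-\|\zeta_n\|^q\big)>0. \tag{5.3}$$
This gives the first condition of Definition 2.2 for $z\in K$. It remains to check the second condition and the inclusion $\widehat F(T)\subset K$. By splitting a sequence into two parts, it suffices to consider sequences outside $O$ and sequences inside $O$.

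Outside $O$, the second condition follows from (5.2). An asymptotic fixed point arising from such a sequence lies in $K$, because $T$ maps the complement of $O$ into $K$.

Now consider a sequence $(s_{n_j})$ in $O$ along which either (5.3) or $\|s_n-Ts_n\|$ tends to $0$. Both quantities are positive for each fixed $n$, so $n_j\to\infty$. Any weak limit of $(s_{n_j})$ therefore lies in $K$. Moreover, $\Delta(s_{n_j},Ts_{n_j})\to0$, since (2.7) gives
$$\Delta(s_n,Ts_n)\le\|\xi_n-\zeta_n\|\,\|s_n-Ts_n\|\le2\|\xi_{n+1}-\xi_n\|\,\|s_n-Ts_n\|\to0.$$

Hence $T$ is left Bregman strongly nonexpansive with $\widehat F(T)=F(T)$, and (H1) holds, but $(x_n,y_n)=(s_n,0)$ does not converge weakly.
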